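# Rewind-to-Escape: Optimal Guarantees for Randomly Initialized EM and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent and the EM algorithm are usually run from a random start, with no noise added afterwards. For these unperturbed methods, a benign landscape has so far implied only asymptotic convergence. Finite-time results have needed problem-specific analyses of the trajectory, which lose logarithmic factors or require a very small start. We show that landscape information suffices. The tool is rewinding: a small perturbation of a late iterate can be carried back through the gradient steps and hidden in the randomness of the start. If the Hessian has a spectral gap at near-critical points, unperturbed gradient descent reaches a second-order stationary point in $O(\log d)$ steps. The constant is exponential in the initial suboptimality, and we prove that this is unavoidable. As the main application, we show that EM for the symmetric mixture of two Gaussians attains the minimax error $(d/n)^{1/4}$ whenever $n\ge Cd$, from any bounded start that is slightly randomized. This removes the logarithmic losses in the theorem of Wu and Zhou and proves their conjecture on starts of constant norm, provided the norm is random at some inverse-polynomial scale.

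## 1 Introduction

Many estimators minimize a nonconvex empirical risk whose only obstacles are saddle points with negative curvature. This property can often be verified at nearly optimal sample size by uniform convergence of gradients and Hessians [5]. It guarantees that gradient descent *with injected perturbations* finds a minimizer quickly [4].

Much less is known when only the starting point is random. Gradient descent then almost never converges to a strict saddle [2], but it can need exponentially many steps to pass a sequence of them [3]. Du et al. [3] note that it is unclear how to extract any rate from the asymptotic theory, and they ask for classes of functions on which the unperturbed method is efficient. Existing answers treat one model at a time. They control the dependence between iterates and data through leave-one-out sequences [6, 7], fresh samples [13], or a start so small that the early steps resemble a power method [8].

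The EM algorithm for $\frac12N(\theta^*,I_d)+\frac12N(-\theta^*,I_d)$ shows what these techniques cost. The strongest global result we know is due to Wu and Zhou [7]. Its sample size and error both exceed the optimal ones by logarithmic factors, and its start must have vanishing norm. They conjecture that a random start of constant norm works as well.

We approach these questions with an idea from machine unlearning. Mu and Klabjan [1] delete data by rewinding gradient descent with proximal steps, bounding how far two trajectories drift apart, and hiding the discrepancy in noise. We use the same steps to delete a *perturbation*. A perturbed iterate rewinds to a slightly different starting point, which the random start produces with nearly the same likelihood. The unperturbed iterate therefore behaves as if it had just been perturbed, whatever its dependence on the data.

**Table 1.** Finite-sample guarantees for unmodified EM on the symmetric two-component mixture.

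| Analysis | Start | Signal | Samples | Worst-case error |
|---|---|---|---|---|
| Balakrishnan et al. [11] | near $\theta^*$ | large constant | $d$ | $(d/n)^{1/2}$ |
| Wu and Zhou [7] | random, vanishing norm | any bounded | $d\,\mathrm{polylog}\,d$ | $(d/n)^{1/4}\,\mathrm{polylog}\,n$ |
| **This paper** | **random, any bounded norm** | **any bounded** | $d$ | $(d/n)^{1/4}$ |

The paper proves three things.

- Unperturbed gradient descent has a finite-time second-order guarantee with logarithmic dependence on the dimension. The guarantee passes from a population risk to any uniformly close empirical risk.
- Randomly initialized EM is minimax optimal up to constants. The same general theorem handles fixed-rank matrix sensing from starts of constant size.
- The general bound is tight in form, even for coercive Morse functions. This answers a question of Dixit, Gürbüzbalaban and Bajwa [9].

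### 1.1 Related Work

**Rewinding.** Lee et al. [2] inverted the gradient step by a proximal step in order to pull back null sets. Mu and Klabjan [1] use this inverse to recover checkpoints and combine it with an indistinguishability argument. Duvenaud et al. [15] track the density of the iterates by a change of variables. Our rewinding lemma turns these ingredients into anti-concentration with only polynomial loss in $d$.

**Saddle points.** We bound the set of slowly escaping points by comparing two trajectories, as in Jin et al. [4]. We add the classical invariant-cone argument so that the comparison lasts arbitrarily long. Earlier exit-time bounds for unperturbed methods assume that the trajectory arrives with a large enough unstable component [9, 10], or use special structure of the stable manifolds [16].

**EM.** Global convergence with infinitely many samples was proved in [12, 13]. The rate $(d/n)^{1/4}$ for vanishing signal, and the localized concentration behind it, come from [14, 7]. Our treatment of weak signals follows those papers. The new step is the escape from the origin, near which the empirical likelihood can have spurious saddles.

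## 2 Algorithm

Let $\mathcal K\subseteq\mathbb R^d$ be closed and convex, and let $f$ be $C^2$ near $\mathcal K$, with Hessian $H$. We study
$$x_{t+1}=\Phi(x_t),\qquad \Phi(x)=x-\eta\nabla f(x).$$
Only $x_0$ is random. Rewinding occurs in the analysis alone.

**Definition 2.1.** Let $h,\delta\in(0,1]$. A point $x$ is *$h$-regular* for a density $p$ if $p(x)>0$ and
$$p(y)\ge e^{-\|y-x\|/h}p(x)\quad\text{whenever }\|y-x\|\le h.$$
A random vector is *$(h,\delta)$-regular* if it has a density for which it is $h$-regular with probability at least $1-\delta$.

The uniform law on a ball of radius $\sigma$, with any center, is regular for $h\le\sigma\delta/d$. A uniform direction with norm uniform on $[\sigma,(1+\nu)\sigma]$ is regular for $h\le\sigma\min\{1/d,\nu\delta/2\}$. Our bounds depend on $h$ only through $\log(1/h)$.

**Definition 2.2.** The function $f$ is *$(\epsilon,\gamma)$-gapped* on $\mathcal K$ if every $x\in\mathcal K$ with $\|\nabla f(x)\|\le\epsilon$ has two properties:

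1. $H(x)$ has no eigenvalue in $(-2\gamma,-\gamma)$.
2. $\|H(y)-H(x)\|\le\gamma/100$ for all $y\in\mathcal K$ with $\|y-x\|\le20\epsilon/\gamma$.

Singular Hessians and manifolds of saddles are allowed.

If $I-\eta H\succ0$, a gradient step is undone by the proximal problem of [1],
$$\Phi^{-1}(z)=\arg\min_y\Big\{-f(y)+\frac1{2\eta}\|y-z\|^2\Big\}.$$
This gives the following lemma.

**Lemma 2.3 (Rewinding).** Suppose that on $\mathcal K$ the Hessian is $\rho$-Lipschitz and $I-\eta H\succeq mI$, where $\rho>0$ and $0<m\le1$. Let $X$ have a density $p$ that vanishes outside $\mathcal K$. Then $\Phi(X)$ has a density $p'$ such that, whenever $x$ is $h$-regular for $p$, the point $\Phi(x)$ is $h'$-regular for $p'$, with
$$\frac1{h'}=\frac1m\Big(\frac1h+\frac{d\eta\rho}{m}\Big).$$

One step can increase the density by $m^{-d}$. The lemma says that the *scale* on which the density is nearly constant deteriorates far more slowly.

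EM fits this setting. For independent samples $y_1,\dots,y_n$ from the mixture, it iterates
$$\theta_{t+1}=M_n(\theta_t),\qquad M_n(\theta)=\frac1n\sum_{i=1}^n y_i\tanh\langle\theta,y_i\rangle.$$
This is gradient descent with $\eta=1$ on the negative log-likelihood, which up to a constant is
$$f(\theta)=\tfrac12\|\theta\|^2-\frac1n\sum_{i=1}^n\log\cosh\langle\theta,y_i\rangle. \tag{1}$$

## 3 Analyses

Appendix A contains the proofs. Call $x$ *$(\epsilon,\gamma)$-stationary* if $\|\nabla f(x)\|\le\epsilon$ and $H(x)\succeq-\gamma I$.

**Theorem 3.1.** Suppose that $\Phi(\mathcal K)\subseteq\mathcal K$ and that, on $\mathcal K$,

- $H$ is $\rho$-Lipschitz and $I-\eta H\succeq e^{-2\eta L}I$;
- $f$ is $(\epsilon,\gamma)$-gapped, with $\gamma\le\min\{L,1/\eta\}$.

Let $x_0\in\mathcal K$ be $(h,\delta)$-regular, with $f(x_0)-\inf_{\mathcal K}f\le\Delta$. Then with probability at least $1-2\delta$, some $x_t$ is $(\epsilon,\gamma)$-stationary, where
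$$t\le\Big(\frac{CL}{\gamma}\Big)^{110L\Delta/\epsilon^2}\Big(1+\frac{\iota}{\eta L}\Big),\qquad
\iota=\log\Big[\frac{2d}{\eta\gamma\delta}\Big(1+\frac{\epsilon}{\gamma h}+\frac{\rho\epsilon}{\gamma^2}\Big)\Big].$$
Here $C$ is an absolute constant.

The condition on $I-\eta H$ holds whenever $H\preceq LI$ and $\eta\le1/(2L)$. Both $d$ and $\rho$ appear only inside the logarithm. This matters for empirical risks, whose third derivatives can grow with $d$.

**Corollary 3.2.** Let $F$ have a $\bar\rho$-Lipschitz Hessian on $\mathcal K$, with no eigenvalue in $(-3\gamma,-\gamma/2)$ at any point where $\|\nabla F\|\le\bar\epsilon$. Put $\epsilon=\min\{\bar\epsilon/2,\ \gamma^2/(4000\bar\rho)\}$, and suppose
$$\sup_{\mathcal K}\|\nabla f-\nabla F\|\le\epsilon,\qquad \sup_{\mathcal K}\|\nabla^2f-\nabla^2F\|\le\gamma/400.$$
Then $f$ is $(\epsilon,\gamma)$-gapped. Each of its $(\epsilon,\gamma)$-stationary points satisfies $\|\nabla F\|\le\bar\epsilon$ and $\nabla^2F\succeq-(\gamma/2)I$.

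Thus uniform convergence to *constant* accuracy is enough, although a random start has correlation only $d^{-1/2}$ with the signal. Our main application is the following.

**Theorem 3.3.** For every $b\ge1$ there is $C=C(b)$ with this property. Let $s=\|\theta^*\|\le b$ and $\sqrt{d/n}\le\omega\le1/C$. Given the data, let $\theta_0$ be $(h,\delta)$-regular with $\|\theta_0\|\le b$. Then with probability at least $1-Ce^{-n\omega^2}-2\delta$, the EM iterates satisfy
$$\min_{\pm}\|\theta_t\pm\theta^*\|\le C\min\Big\{\sqrt\omega,\frac\omega s\Big\}
\quad\text{for all }t\ge C\min\Big\{\frac1\omega,\frac1{s^2}\Big\}\log\frac n{h\delta}.$$
If $s^2\ge C\omega$, then on the same event $\theta_t$ converges to a maximum likelihood estimator.

For $\omega\asymp\sqrt{d/n}$, the error is $O(\min\{(d/n)^{1/4},\,s^{-1}\sqrt{d/n}\})$. Its worst case matches the minimax rate $(d/n)^{1/4}$ [7]. The theorem covers a uniform direction with norm uniform on $[1,1+n^{-10}]$. It also covers an adversarial, data-dependent point perturbed once in a ball of radius $n^{-10}$.

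The next application has saddles at several levels. A linear map $\mathcal A$ is an *$(r,\alpha)$-restricted isometry* if $|\,\|\mathcal AX\|^2-\|X\|_F^2|\le\alpha\|X\|_F^2$ for all symmetric $X$ of rank at most $r$.

**Corollary 3.4.** Fix positive numbers $\sigma_1,\dots,\sigma_k,b,\nu$. There are $\alpha,\eta_0,C>0$, depending only on these numbers, for which the following holds. Let $X^*\succeq0$ be $d\times d$ with nonzero eigenvalues $\sigma_1,\dots,\sigma_k$, and let $\mathcal A$ be a $(4k,\alpha)$-restricted isometry. Run gradient descent with step $\eta\le\eta_0$ on
$$f(U)=\tfrac14\|\mathcal A(UU^\top-X^*)\|^2,\qquad U\in\mathbb R^{d\times k},$$
from an $(h,\delta)$-regular start with $\|U_0\|_F\le b$. With probability at least $1-2\delta$, we have $\|U_tU_t^\top-X^*\|_F\le\nu$ for some $t\le\frac C\eta\log\frac{2d}{\eta h\delta}$.

Local linear convergence from such a point is known [19]. In contrast with [8], the start need not shrink with $d$.

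When the other parameters are constant, Theorem 3.1 gives $2^{O(\Delta)}\log d$ steps. Neither factor can be removed.

**Theorem 3.5.** There are absolute constants $L,\rho,\epsilon,\gamma,C$ with this property. For all $d\ge N\ge1$, some coercive Morse function on $\mathbb R^d$ has $\|H\|\le L$, has a $\rho$-Lipschitz Hessian, is $(\epsilon,\gamma)$-gapped, and has $\Delta\le CN$ on the unit ball. For every $\eta\le1/(2L)$, gradient descent from a uniform point of that ball needs, with probability at least $3/4$, at least $2^{N-2}\eta^{-1}\log d$ steps to reach an $(\epsilon,\gamma)$-stationary point.

The doubling mechanism is that of [3]. Whether it can occur for a coercive Morse function was left open in [9].

## 4 Conclusion

Rewinding shows that the randomness of the start remains available at every later step, at a scale that shrinks only exponentially in the elapsed time. This converts landscape theorems into running-time bounds for unperturbed methods. For two-component EM, it gives the optimal sample size and error without a small start.

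## References

[1] S. Mu, D. Klabjan. Rewind-to-delete: Certified machine unlearning for nonconvex functions. NeurIPS, 2025.

[2] J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[3] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[4] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[5] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.

[6] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval. *Math. Program.*, 2019.

[7] Y. Wu, H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.*, 2021.

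[8] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[9] R. Dixit, M. Gürbüzbalaban, W. U. Bajwa. Accelerated gradient methods for nonconvex optimization: Escape trajectories from strict saddle points and convergence to local minima. arXiv:2307.07030.

[10] R. Dixit, M. Gürbüzbalaban, W. U. Bajwa. Exit time analysis for approximations of gradient descent trajectories around saddle points. arXiv:2006.01106.

[11] S. Balakrishnan, M. J. Wainwright, B. Yu. Statistical guarantees for the EM algorithm. *Ann. Statist.*, 2017.

[12] J. Xu, D. Hsu, A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. NeurIPS, 2016.

[13] C. Daskalakis, C. Tzamos, M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. COLT, 2017.

[14] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan, B. Yu. Singularity, misspecification and the convergence rate of EM. *Ann. Statist.*, 2020.

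[15] D. Duvenaud, D. Maclaurin, R. P. Adams. Early stopping as nonparametric variational inference. AISTATS, 2016.

[16] D. Gilboa, S. Buchanan, J. Wright. Efficient dictionary learning with gradient descent. ICML, 2019.

[17] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.

[18] S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.

[19] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.

## A Proofs

### A.1 Proof of Lemma 2.3

Write $J=I-\eta H$. Since $J\succeq mI$ on the convex set $\mathcal K$, the map $\Phi$ is injective there. Define $p'(\Phi(y))=p(y)/\det J(y)$ for $y\in\mathcal K$, and $p'=0$ elsewhere. This is a density of $\Phi(X)$.

Let $x$ be $h$-regular, so that the closed ball $B(x,h)$ lies in $\mathcal K$. Take $z$ with $\|z-\Phi(x)\|\le h'$, and note that $h'<mh$. The function $y\mapsto\frac12\|y-z\|^2-\eta f(y)$ is $m$-strongly convex, with gradient $\Phi(y)-z$. Its minimizer $y$ over $B(x,h)$ therefore satisfies
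$$\|y-x\|\le\|z-\Phi(x)\|/m<h.$$
So $y$ is interior and $\Phi(y)=z$.

The eigenvalues of $J(x)$ and $J(y)$ are at least $m$. By Weyl's inequality, corresponding eigenvalues differ by at most $\eta\rho\|y-x\|$. Hence
$$\log\frac{p'(z)}{p'(\Phi(x))}\ge-\Big(\frac1h+\frac{d\eta\rho}m\Big)\|y-x\|\ge-\frac{\|z-\Phi(x)\|}{h'}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

Put $a=\eta\gamma\le1$ and $\lambda=\eta L\ge a$. Define the set of points that are stuck for $\tau$ steps,
$$S_\tau=\{x\in\mathcal K:\ \lambda_{\min}(H(x))\le-2\gamma,\ \ \|\nabla f(\Phi^j(x))\|\le\epsilon\text{ for }0\le j\le\tau\}.$$

**Lemma A.1.** The set $S_\tau$ occupies at most a fraction $2^{12-a\tau}\sqrt d\,\epsilon/(\gamma r)$ of any ball $B$ of radius $r\le\epsilon/\gamma$.

*Proof.* If $\|\nabla f(x)\|\le\epsilon$, let $P_x$ be the spectral projector of $H(x)$ onto $(-\infty,-2\gamma]$. For two such points, the Davis–Kahan theorem [17] gives $\|P_x-P_y\|\le\|H(x)-H(y)\|/\gamma$. This is at most $1/100$ when $\|x-y\|\le20\epsilon/\gamma$.

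We may assume that $S_\tau\cap B$ contains a point $\bar x$. Fix a unit vector $v$ in the range of $P_{\bar x}$. Take distinct $x,x'\in S_\tau\cap B$ whose difference is parallel to $v$. Write $x_j,x_j'$ for their iterates and $u_j=x_j'-x_j$.

Divide time into blocks of $\lceil10/a\rceil\le11/a$ steps. In a block starting at time $i$, put
$$P=P_{x_i},\qquad Q=I-P,\qquad q_j=\|Qu_j\|/\|Pu_j\|.$$
We show by induction that, up to time $\tau$,
$$\|u_j\|\le2\epsilon/\gamma\quad\text{and}\quad q_j\le1. \tag{2}$$
This holds at time $0$.

Assume (2) at a step $j<\tau$ of the block. Then $\|u_{j+1}\|\le\|u_j\|+2\eta\epsilon\le4\epsilon/\gamma$. During the block, the first trajectory moves at most $11\epsilon/\gamma$. So for $l\in\{j,j+1\}$, the segment $[x_l,x_l']$ lies within $15\epsilon/\gamma$ of $x_i$, and
$$\nabla f(x_l')-\nabla f(x_l)=(H(x_i)+E_l)u_l,\qquad\|E_l\|\le\gamma/100.$$

The eigenvalues of $I-\eta H(x_i)$ are at least $1+2a$ on the range of $P$. They lie in $(0,1+a]$ on the range of $Q$. Since $\|u_j\|\le2\|Pu_j\|$,
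$$\|Pu_{j+1}\|\ge(1+\tfrac32a)\|Pu_j\|,\qquad
\|Qu_{j+1}\|\le(1+a)\|Qu_j\|+\tfrac a{50}\|Pu_j\|.$$
Dividing gives
$$(q_{j+1}-\tfrac1{25})_+\le\frac{1+a}{1+\frac32a}(q_j-\tfrac1{25})_+\le(1-\tfrac a5)(q_j-\tfrac1{25})_+.$$
In particular $q_{j+1}\le1$. Both gradients at time $j+1$ have norm at most $\epsilon$, so
$$2\epsilon\ge2\gamma\|Pu_{j+1}\|-\tfrac\gamma{100}\|u_{j+1}\|\ge\gamma\|u_{j+1}\|.$$
This proves (2) within the block. At its end, $q\le\frac1{25}+e^{-2}<0.18$. The next projector differs from $P$ by at most $1/100$, so (2) also holds at the start of the next block.

Each complete block multiplies $\|u\|$ by at least
$$(1+\tfrac32a)^{10/a}/\sqrt2\ge2.5^{10}/\sqrt2>2^{11}.$$
There are at least $a\tau/11-1$ complete blocks, so (2) gives $\|u_0\|\le2^{12-a\tau}\epsilon/\gamma$. This bounds the diameter of the intersection of $S_\tau\cap B$ with any line parallel to $v$. The ratio of the volumes of the unit balls in dimensions $d-1$ and $d$ is at most $\sqrt d$, and Fubini's theorem completes the proof. $\blacksquare$

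**No iterate is stuck for long.** Let $G$ be the event that $x_0$ is $h$-regular. By Lemma 2.3 with $m=e^{-2\lambda}$, on $G$ every $x_t$ is $h_t$-regular for its density $p_t$, where
$$1/h_t\le e^{2\lambda(t+1)}(1/h+td\eta\rho).$$
Put $r=\min\{h_t,\epsilon/\gamma\}$. At a regular point, $p_t$ is at most $e$ times its average over the surrounding ball of radius $r$. Exchanging the order of integration gives
$$\Pr(G,\ x_t\in S_\tau)\le e\int p_t(y)\,\frac{\mathrm{vol}(S_\tau\cap B(y,r))}{\mathrm{vol}\,B(y,r)}\,dy.$$
By Lemma A.1, this is at most
$$e\,2^{12-a\tau}d^{3/2}(t+1)\,e^{2\lambda(t+1)}\Big(1+\frac\epsilon{\gamma h}+\frac{\rho\epsilon}{\gamma^2}\Big).$$
Since $\log(t+1)\le\lambda(t+1)+\log(1/a)$, the bound is at most $\delta/(2(t+1)^2)$ for
$$\tau=\tau(t):=\big\lceil C_1(\lambda(t+1)+\iota)/a\big\rceil,$$
where $C_1$ is absolute. A union bound shows that, with probability at least $1-2\delta$,
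$$x_t\notin S_{\tau(t)}\quad\text{for every }t\ge0. \tag{3}$$

**Counting escapes.** Assume (3). Let $t_0=0$ and $t_{k+1}=t_k+\tau(t_k)+\lceil1/\lambda\rceil$.

Suppose $x_{t_k}$ is not $(\epsilon,\gamma)$-stationary. Either its gradient has norm greater than $\epsilon$, or the gap forces an eigenvalue at most $-2\gamma$. By (3), in both cases $\|\nabla f(x_j)\|>\epsilon$ for some $j\in[t_k,t_k+\tau(t_k)]$.

At every step, $\nabla f(x_{i+1})=(I-\eta\bar H)\nabla f(x_i)$ for an average $\bar H$ of Hessians on $\mathcal K$. One step therefore multiplies the gradient norm by at least $e^{-2\lambda}$. So the norm stays above $e^{-2}\epsilon$ for the $\lceil1/\lambda\rceil$ steps starting at $j$.

Since $H\preceq I/\eta$, step $i$ decreases $f$ by at least $\frac\eta2\|\nabla f(x_i)\|^2$. Hence
$$f(x_{t_k})-f(x_{t_{k+1}})\ge\frac{\epsilon^2}{2e^4L}>\frac{\epsilon^2}{110L}.$$
It follows that $x_{t_k}$ is stationary for some $k\le110L\Delta/\epsilon^2$. Finally, $w_k=t_k+1+\iota/\lambda$ satisfies $w_{k+1}\le(CL/\gamma)w_k$, because $\iota\ge\log2$ and $\lambda/a=L/\gamma\ge1$. $\blacksquare$

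#### A.2.1 Proof of Corollary 3.2

If $\|\nabla f(x)\|\le\epsilon$, then $\|\nabla F(x)\|\le\bar\epsilon$. Weyl's inequality gives the spectral gap for $f$, and also the claim about stationary points. Within distance $20\epsilon/\gamma$ of $x$, the Hessian of $f$ varies by at most $20\bar\rho\epsilon/\gamma+\gamma/200\le\gamma/100$. $\blacksquare$

### A.3 Proof of Theorem 3.3

In this section, constants depend only on $b$, and $R=2b$. Let $F$ and $M$ be the expectations of (1) and $M_n$. Define
$$J_n(\theta)=\frac1n\sum_iy_iy_i^\top\operatorname{sech}^2\langle\theta,y_i\rangle=I-\nabla^2f(\theta),\qquad J=\mathbb EJ_n.$$
Write $\Sigma_n=J_n(0)$ and $\Sigma=J(0)=I+\theta^*\theta^{*\top}$.

**Lemma A.2.** Let $0<r\le2R$ and $\sqrt{d/n}\le w\le1$. With probability at least $1-Ce^{-nw^2}$, we have $\|\Sigma_n-\Sigma\|\le Cw$ and
$$\sup_{\|\theta\|\le r}\|M_n-M\|\le Cwr,\qquad\sup_{\|\theta\|\le r}\|J_n-J\|\le C(w+r\sqrt w).$$

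*Proof.* We use the following standard consequence of Bernstein's inequality and chaining [18]. Suppose functions $g_z$ are indexed by a subset of $\mathbb R^{2d}$ of diameter at most $4$, with
$$\|g_z(y)\|_{\psi_1}\le D,\qquad \|g_z(y)-g_{z'}(y)\|_{\psi_1}\le D\|z-z'\|.$$
Then, with probability at least $1-Ce^{-nw^2}$, all their sample means are within $CDw$ of their expectations.

Let $u,v$ range over the unit ball, and write $\xi=\langle u,y\rangle$ and $\zeta=\langle v,y\rangle$. These have sub-Gaussian norms at most $C\|u\|$ and $C\|v\|$. The family $\xi^2$, with $D=C$, gives the first claim. The family $\xi\tanh(r\zeta)$, with $D=Cr$, gives the second.

For the third, put $B=w^{-1/2}$ and decompose
$$\xi^2\operatorname{sech}^2(r\zeta)=\xi^2-\min\{\xi^2,B\}\tanh^2(r\zeta)-(\xi^2-B)_+\tanh^2(r\zeta).$$
The middle family has $D=C(1+Br)$, so its deviation is at most $C(w+r\sqrt w)$.

The function $g(x)=(x^2-B)_+\min\{1,r^2x^2\}$ is nondecreasing in $|x|$. Therefore
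$$0\le(\xi^2-B)_+\tanh^2(r\zeta)\le g(\xi)+g(\zeta).$$
Since $|g'(x)|\le4|x|$ almost everywhere, the family $g(\xi)$ has $D=C$. Also $\mathbb Eg(\xi)\le r^2\mathbb E\xi^6/B\le Cr\sqrt w$. So the sample mean and the expectation of the last family are both at most $C(w+r\sqrt w)$. $\blacksquare$

Put $\bar s=\max\{s,\sqrt\omega\}$ and $r_0=\min\{R,A\bar s\}$, where the constant $A\ge2R$ is chosen below. Note that $r_0\ge\bar s$. Apply Lemma A.2 with
$$(r_j,\omega_j)=(2^jr_0,\,2^j\omega),$$
from $j=0$ to the first $j$ with $r_j\ge R$. We have $\omega_j\le r_j^2$ and $\omega_j\le2R\sqrt\omega\le1$. The failure probabilities sum to at most $Ce^{-n\omega^2}$. Fix data for which all these bounds hold.

**Step 1: the norm of the iterates.** By Cauchy–Schwarz, $\|M_n(\theta)\|\le\|\Sigma_n\|^{1/2}\le R$ for every $\theta$. Let $r=\|\theta\|\le R$ and $Z\sim N(0,1)$. Gaussian integration by parts gives
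$$M(\theta)=\theta^*\,\mathbb E\tanh(\langle\theta,\theta^*\rangle+rZ)+\theta\,\mathbb E\operatorname{sech}^2(\langle\theta,\theta^*\rangle+rZ). \tag{4}$$
The function $x\mapsto\mathbb E\operatorname{sech}^2(x+rZ)$ is largest at $0$, being a convolution of symmetric unimodal functions. Its value there is at most $1-cr^2$. It is also the derivative of the odd function $x\mapsto\mathbb E\tanh(x+rZ)$. Hence
$$\|M(\theta)\|\le(1+s^2)(1-cr^2)\,r.$$

Suppose $r_0<R$, so that $r_0=A\bar s$ and $s\le1/2$. For $r\ge r_0/2$, take the least $j$ with $r_j\ge r$. Then $r_j\le2r$, $\omega_j\le4r^2/A^2$ and $s^2\le4r^2/A^2$. For a large enough constant $A$,
$$\|M_n(\theta)\|\le r(1-cr^2/2).$$
For $r\le r_0/2$ we have $\|M_n(\theta)\|\le\|\Sigma_n\|r\le r_0$.

Consequently $B(0,r_0)$ is invariant and contains every fixed point of $M_n$. Outside this ball, each step increases $\|\theta\|^{-2}$ by at least $c$, so
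$$\|\theta_t\|\le R_t:=\max\{r_0,\ (R^{-2}+ct)^{-1/2}\}. \tag{5}$$
These conclusions are immediate when $r_0=R$. In either case, $\|\theta_t\|\le r_0$ for all $t\ge t_*:=\lceil1/(cr_0^2)\rceil$, and $t_*\le C/\bar s^2$.

Let $K\ge1$ be the constant chosen in Step 4. If $s^2\le K\omega$, the error for $t\ge t_*$ is at most $r_0+s\le C\min\{\sqrt\omega,\omega/s\}$, which proves the theorem in this case. From now on assume $s^2>K\omega$.

**Step 2: rewinding the initial phase.** For a unit vector $u$, we have $\mathbb E\langle u,y\rangle^2\ge1$ and $\mathbb E\langle u,y\rangle^2\langle\theta,y\rangle^2\le C\|\theta\|^2$. Since $\operatorname{sech}^2x\ge e^{-x^2}$, Jensen's inequality with weight $\langle u,y\rangle^2$ gives
$$J(\theta)\succeq e^{-C\|\theta\|^2}I.$$
On $B(0,R_t)$, Lemma A.2 gives $\|J_n-J\|\le C\min\{R_t^2,\omega^{1/4}\}$. As $\omega$ is small and $R_t\le R$, it follows that
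$$J_n(\theta)\succeq m_tI\ \text{ on }B(0,R_t),\qquad m_t=e^{-C'R_t^2}. \tag{6}$$

By (5), $\sum_{t<t_*}R_t^2\le C\log n$. Therefore $\prod_{t<t_*}m_t\ge n^{-C}$. The Lipschitz constant of $J_n$ is at most $\max_i\|y_i\|^3\le(nR^2)^{3/2}$. Applying Lemma 2.3 on $B(0,R_t)$ for each $t<t_*$ shows that $\theta_{t_*}$ is $(hn^{-C},\delta)$-regular.

**Step 3: the population landscape.** Choose coordinates with $\theta^*=se_1$, and rescale:
$$f_s(x)=s^{-4}f(sx),\qquad F_s(x)=s^{-4}F(sx).$$
In the variable $x=\theta/s$, EM is gradient descent on $f_s$ with step $\eta=s^2$. It preserves $\mathcal K=B(0,r_0/s)$, whose radius lies in $[2,A]$.

Let $\Psi(p,q)=q/2-\mathbb E\log\cosh(p+\sqrt q\,Z)$. This function is smooth on $\mathbb R\times[0,\infty)$, because the expectation solves the heat equation and all derivatives of $\log\cosh$ are bounded. Both $\Psi$ and its gradient vanish at the origin, and
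$$F_s(x)=s^{-4}\Psi(s^2x_1,s^2\|x\|^2).$$
By Taylor's formula with integral remainder, this is a smooth function of $(s^2,x_1,\|x\|^2)$ up to $s=0$, where
$$F_0(x)=\tfrac14\|x\|^4-\tfrac12x_1^2.$$
So the first three derivatives of $F_s$ are bounded on $B(0,A)$, uniformly in $d$ and $s\in[0,b]$.

For each such $s$, the critical points are exactly $0$ and $\pm e_1$, with
$$\nabla^2F_s(0)=-e_1e_1^\top,\qquad\nabla^2F_s(\pm e_1)\succ0.$$
This is immediate for $s=0$. For $s>0$ it is known [12, 13], and we recall the argument. By (4), every nonzero fixed point of $M$ is parallel to $\theta^*$. On that line, $M$ is odd, is strictly concave on the positive half, and fixes $\theta^*$. Thus $\theta^*$ is its only positive fixed point, and the slope there is less than $1$. In orthogonal directions, $J(\theta^*)$ has eigenvalue $\mathbb E\operatorname{sech}^2(s^2+sZ)<1$. The formula at $0$ follows from $J(0)=\Sigma$.

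Set $\gamma=1/(4b^2)$. Compactness in the three variables $(s,x_1,\|x\|)$ gives constants $\mu,\bar\epsilon>0$ and $\nu\in(0,1/2)$ such that:

- $\nabla^2F_s\succeq2\mu I$ on $B(\pm e_1,\nu)$;
- $\|\nabla^2F_s+e_1e_1^\top\|\le\gamma/4$ on $B(0,\nu)$;
- $\|\nabla F_s\|>\bar\epsilon$ on the rest of $B(0,A)$.

Hence $F_s$ satisfies the hypothesis of Corollary 3.2.

**Step 4: escape and convergence.** On $\mathcal K$, Lemma A.2 gives
$$\|\nabla f_s-\nabla F_s\|\le C\omega/s^2\le C/K,\qquad\|\nabla^2f_s-\nabla^2F_s\|\le C/\sqrt K.$$
The constants here do not depend on $K$. Choose $K$ so large that Corollary 3.2 applies and these two errors are at most $\mu\nu$ and $\mu$, respectively. Then $f_s$ is $(\epsilon,\gamma)$-gapped for a constant $\epsilon$, and all its $(\epsilon,\gamma)$-stationary points in $\mathcal K$ lie in $B(\pm e_1,\nu)$.

By (6) at time $t_*$, we have $I-\eta\nabla^2f_s\succeq e^{-2\eta L}I$ on $\mathcal K$ for a constant $L\ge\gamma$. Also $\Delta\le C$, $\rho\le n^C$ and $1/\eta\le\sqrt n$. Apply Theorem 3.1 to the start $\theta_{t_*}/s$, which is regular by Step 2. With probability at least $1-2\delta$, the rescaled iterate enters $B(\pm e_1,\nu)$ within $Cs^{-2}\log\frac n{h\delta}$ further steps. By symmetry, take the sign $+$.

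On $B(e_1,\nu)$, the Jacobian of $\Phi$ lies between $0$ and $(1-\eta\mu)I$. Moreover,
$$\|\Phi(e_1)-e_1\|\le\eta\min\{\mu\nu,\ C\omega/s^2\}.$$
So $\Phi$ is a contraction of this ball into itself, and its fixed point $\hat x$ satisfies $\|\hat x-e_1\|\le C\omega/s^2$. After another $Cs^{-2}\log n$ steps, and at all later times, $\|\theta_t-\theta^*\|\le C\omega/s$.

Finally, $f$ is coercive, and each global minimizer is a fixed point of $M_n$ with positive semidefinite Hessian. After rescaling it lies in $\mathcal K$, hence in $B(\pm e_1,\nu)$, and so equals $\pm\hat x$. Since $f$ is even, the limit $s\hat x$ is a maximum likelihood estimator. $\blacksquare$

### A.4 Proof of Corollary 3.4

Let $F(U)=\frac14\|UU^\top-X^*\|_F^2$, and assume $\alpha\le1/2$. Choose a constant $R\ge b$ such that $\langle\nabla f(U),U\rangle\ge1$ whenever $\|U\|_F\ge R/2$. The Frobenius ball $\mathcal K$ of radius $R$ is then invariant for all sufficiently small $\eta$.

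The first three derivatives of $f-F$ are sums of terms $\langle\mathcal AX,\mathcal AY\rangle-\langle X,Y\rangle$, with $X,Y$ symmetric of rank at most $2k$. By polarization, they are $O(\alpha)$ on $\mathcal K$. In particular, $L,\rho,\Delta$ are bounded independently of $d$.

We have $\nabla F(U)=(UU^\top-X^*)U$ and
$$\nabla^2F(U)[D]=(UU^\top-X^*)D+(UD^\top+DU^\top)U.$$
The columns of $U$ and $X^*$ lie in a subspace $V$ of dimension $\min\{d,2k\}$. On matrices with columns in $V^\perp$, the Hessian is the positive semidefinite map $D\mapsto DU^\top U$. To study the gradient norm and the negative eigenvalues, we may therefore assume $d\le2k$.

At a critical point, $UU^\top$ is the restriction of $X^*$ to an invariant subspace of its range. The critical points thus form finitely many orbits under right multiplication by orthogonal matrices and left multiplication by orthogonal matrices that commute with $X^*$. So only finitely many Hessian spectra occur. Choose $\gamma\le L$ so that all their negative eigenvalues are at most $-4\gamma$.

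If a critical point has $UU^\top\ne X^*$, there are a unit vector $q\in\ker U$ and an eigenvector $v$ of $X^*$, with eigenvalue $\sigma_i$, orthogonal to the columns of $U$. Then $vq^\top$ has Hessian eigenvalue $-\sigma_i$.

By compactness, for small enough $\bar\epsilon$ every point of $\mathcal K$ with $\|\nabla F\|\le\bar\epsilon$ is close to a critical point. Such a point has no eigenvalue in $(-3\gamma,-\gamma/2)$. If also $\nabla^2F\succeq-(\gamma/2)I$, it satisfies $\|UU^\top-X^*\|_F\le\nu$. Now take $\alpha$ small and apply Corollary 3.2 and Theorem 3.1. $\blacksquare$

### A.5 Proof of Theorem 3.5

Fix three smooth even functions on $\mathbb R$, described on $[0,\infty)$.

- The function $\phi$ equals $-x^2/2$ on $[0,2]$. Its only positive critical point is a nondegenerate minimum at $4$, and $\phi''=1$ for large $x$.
- The function $\chi$ has $\chi(0)=0$ and $\chi'(x)=2x\zeta(x)$. Here $\zeta=1$ on $[0,1]$, $\zeta'<0$ on $(1,2)$, and $\zeta=0$ on $[2,\infty)$.
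- The function $\psi$ is nondecreasing, equals $0$ on $[0,2]$, and equals $1$ on $[3,\infty)$.

Both $\phi$ and $\phi+\chi$ have finitely many critical points, all nondegenerate. Define
$$f(x)=\phi(x_1)+\sum_{i=2}^N\big[\phi(x_i)+(1-\psi(x_{i-1}))\chi(x_i)\big]+\frac12\sum_{i>N}x_i^2.$$
This function is coercive and has $\Delta\le CN$ on the unit ball. Its Hessian is tridiagonal, with uniformly bounded and Lipschitz entries, so $L\ge1$ and $\rho$ can be taken to be absolute constants.

**Landscape.** If $i\le N$ and $|x_i|\in[2,3]$, then $\chi'(x_i)=0$. Since $\chi\ge0$,
$$\operatorname{sign}(x_i)\,\partial_if(x)\le\phi'(|x_i|)\le-c.$$
Therefore, at a point with $\|\nabla f\|\le\epsilon$ and $\epsilon$ small, each $|x_i|$ with $i\le N$ is bounded away from $[2,3]$. Near such a point, $f$ is a sum of one-variable functions, each equal to $\phi$, $\phi+\chi$ or $x^2/2$. Every Hessian eigenvalue then has absolute value at least $2\gamma$, for an absolute constant $\gamma<1$. So $f$ is Morse, and it is $(\epsilon,\gamma)$-gapped once $\epsilon\le\gamma^2/(2000\rho)$.

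If such a point has $|x_N|\le2$, let $i$ be the first index with $|x_i|\le2$. The summand in coordinate $i$ is then $\phi$, so $\partial_{ii}^2f=-1$. Hence every $(\epsilon,\gamma)$-stationary point has $|x_N|>2$.

**Dynamics.** Let $T_i$ be the first time at which $|x_i|>2$. Before that time, each step multiplies $x_i$ by a factor in $[1-\eta,1+\eta]$. With probability at least $3/4$, the start has $|x_1|\le2/\sqrt d$, and then $T_1\ge(\log d)/(2\eta)$.

For $i\ge2$, the coordinate $x_i$ starts in $[-1,1]$, and its factor is exactly $1-\eta$ at all times before $T_{i-1}$. Since $(1-\eta)(1+\eta)<1$, it needs at least $T_{i-1}$ more steps to regain its initial size. Thus $T_i\ge2T_{i-1}$, and $T_N\ge2^{N-2}\eta^{-1}\log d$. $\blacksquare$

## B Limitations

The start must have a density. Theorem 3.3 covers shells of inverse-polynomial width, and hence most radii in such a shell by Fubini's theorem. It does not cover a start on one prescribed sphere, so that form of the conjecture in [7] is not proved here. As in [7], the mixture has equal weights, known covariance and bounded signal.

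The constant in Theorem 3.1 is exponential in $L\Delta/\epsilon^2$. Theorem 3.5 shows that this is necessary in general, but particular models may allow much better bounds. In Corollary 3.4, the rank and spectrum are fixed, and we claim no polynomial dependence on them. All results are theoretical, and we have not optimized the constants.
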